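# Grokking with a Kink – A Linear Estimator that Memorizes before it Understands

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear student trained with the squared loss reaches high training accuracy before high test accuracy. This form of grokking is produced by the error tolerance $\epsilon$ that defines accuracy, and it recedes to infinite time as $\epsilon\to0$. We ask whether the same student can grok at zero tolerance. We study gradient flow from a Gaussian initialization, without weight decay, on $N$ noiseless standard Gaussian samples in dimension $d$, with $d/N\to\lambda\in(0,1)$. The loss of a residual $r$ is $\alpha|r|+\varphi(r)$, where $\alpha\ge0$ and $\varphi$ is even and convex with a Lipschitz derivative. Within this class the answer is yes exactly when $\alpha>0$. The exact-match test accuracy then jumps from $0$ to $1$ at an asymptotically deterministic time $t_*$. Before the jump, the student fits a macroscopic fraction of the training set exactly. Taking $d\to\infty$ and then $t\uparrow t_*$, this fraction tends to $\lambda$, the largest value available to a student that differs from the teacher. As $\lambda\uparrow1$, any fixed training accuracy below one is reached in bounded time, while $t_*$ is of order $\sqrt{|\log(1-\lambda)|/(1-\lambda)}$.

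## 1 Introduction

A model can answer a training question correctly because it has found the rule behind the data, or because it has adjusted itself to that particular question. Comparing training and test accuracy is the usual way to tell these apart. In *grokking* [1] they appear to be successive stages of a single run: training accuracy rises first, and test accuracy follows much later.

Levi, Beck and Bar-Sinai [2] showed that such curves need not reflect two stages. They trained a linear student on the mean squared error (MSE) and, following [3], counted a prediction as correct when its squared error was below a tolerance $\epsilon$. Training and test residuals are both Gaussian in that model. Their variances decay smoothly, and one crosses $\epsilon$ before the other. Nothing happens to the student at either crossing.

This leaves open whether that conclusion is due to the linear student or to the squared loss. Can the same student, on the same data, answer many training questions *exactly* while answering no test question exactly, and later answer all of them? If so, how much does it memorize first?

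We keep the student, the noiseless Gaussian data, the initialization and the accuracy of [2], and vary only the loss. We consider losses $\alpha|r|+\varphi(r)$, with $\varphi$ even and convex and $\varphi'$ Lipschitz. All results concern gradient flow without weight decay, in the limit $d/N\to\lambda\in(0,1)$. We prove the following.

- **A kink is necessary and sufficient.** For $\alpha=0$, both accuracies vanish as $\epsilon\to0$ at every fixed time. For any $\alpha>0$, the student memorizes samples exactly and then reaches the teacher at a finite time $t_*$.
- **The amount memorized does not depend on the loss.** For $\alpha>0$, the exact-match training accuracy tends to $\lambda$ as $t\uparrow t_*$. Grokking at the 95% level used in [2] therefore survives at zero tolerance when $\lambda>0.95$, and disappears when $\lambda<0.95$.
- **The two time scales separate as $\lambda\uparrow1$.** For $\alpha>0$, the time to reach any fixed training accuracy below one stays bounded, whereas $t_*\asymp\sqrt{|\log(1-\lambda)|/(1-\lambda)}$.
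- **More outputs lower the memorized fraction.** For a fixed number $d_{\rm out}$ of outputs, with a kinked loss summed over them, $\lambda$ is replaced by $\lambda^{d_{\rm out}}$.

## 2 Related work

**Grokking in linear models.** The closest work is [2], which computes the delay for the MSE and suggests studying other losses. Xu, Vardi and Safran [4] prove that ridge regression can grok with an arbitrarily long delay, using overparameterization and weight decay. Delayed generalization of linear classifiers is studied in [5, 6, 7]. Kur, Rugina, Dominé and Mondelli [8] obtain zero–one laws for the test error of regularized estimators near interpolation, when $d\gg N$. Our model is underparameterized and unregularized, and the teacher is the only minimizer of the loss. To our knowledge, the amount that such a flow memorizes exactly has not been determined before.

**Losses with a kink.** Finite-time extinction of one-homogeneous gradient flows is well known. Bungert and Burger [9] bound the extinction time and show that the limiting profile is a nonlinear eigenvector. Lemma 10 below adapts this idea to the limit $d\to\infty$. Franz, Sclocchi and Urbani [10] found, by simulations and replica theory, that local minima in the glassy phase of a spherical perceptron with linear cost are *isostatic*: the number of constraints met with equality matches the number of degrees of freedom. Theorem 2 is a rigorous dynamical counterpart for a two-sided cost. It concerns times that do not grow with $d$, at which the flow need not have reached any local minimum on the sphere.

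**High-dimensional dynamics.** We use the dynamical mean-field equations proved by Celentano, Cheng and Montanari [11] and by Gerbelot et al. [12]. These describe smooth losses over bounded times. We extract an inequality from them that survives the removal of smoothing, using Pitt's association theorem [13]. The estimates near $\lambda=1$ use Gordon's comparison inequality [14, 15].

## 3 Training dynamics with a general convex loss

Let $X\in\mathbb R^{N\times d}$ have independent standard Gaussian entries and rows $x_i$. The teacher $T$ and the initial student $S_0$ are independent $\mathcal N(0,I/2d)$ vectors, independent of $X$. The difference $D=S-T$ thus starts at $D_0\sim\mathcal N(0,I/d)$. The residuals are $r_i=x_i\cdot D$, and the training loss is

$$
F(D)=\frac1N\sum_{i=1}^N\ell(r_i),\qquad \ell(r)=\alpha|r|+\varphi(r).
$$

Here $\alpha\ge0$, and $\varphi$ is even and convex, with $\varphi(0)=0$ and an $L$-Lipschitz derivative. The class contains the MSE, the Huber loss, the absolute error, and their sums.

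The student follows the gradient flow $\dot D\in-\partial F(D)$, which has a unique solution by convexity [16]. The learning rate is absorbed into the time. For $\epsilon\ge0$, the accuracies are

$$
\mathcal A^\epsilon_{\rm tr}(t)=\frac1N\#\{i:r_i(t)^2\le\epsilon\},\qquad
\mathcal A^\epsilon_{\rm gen}(t)=\Pr_{x\sim\mathcal N(0,I)}\big[(x\cdot D(t))^2\le\epsilon\big].
$$

When $D\neq0$, the second equals $\operatorname{Erf}\big(\sqrt{\epsilon/2}/\|D\|\big)$. We call $\mathcal A^0$ the *exact-match* accuracy.

Throughout, $\ell$ is fixed and $d,N\to\infty$ with $d/N\to\lambda\in(0,1)$. This limit is always taken first. We write "w.h.p." for "with probability tending to one".

### 3.1 Warmup: smooth losses

Without a kink, the accuracy at any fixed time is due entirely to the tolerance.

**Proposition 1.** *Let $\alpha=0$. For fixed $t,\epsilon\ge0$ and $\beta>0$, w.h.p.*

$$
\max\{\mathcal A^\epsilon_{\rm tr}(t),\mathcal A^\epsilon_{\rm gen}(t)\}\le\sqrt{2\epsilon/\pi}\;e^{(1+\lambda)Lt}+\beta .
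$$

The proof is in Appendix B.4. Reaching a fixed accuracy therefore takes a time of order at least $\log(1/\epsilon)$. For the MSE, the delay found in [2] tends to a constant as $\epsilon\to0$, so it occupies a vanishing part of the run.

### 3.2 Losses with a kink

#### 3.2.1 Train and generalization accuracy

Let $\tau=\inf\{t:D(t)=0\}$. The exact-match test accuracy is $0$ before $\tau$ and $1$ from then on. Almost surely any $d$ of the inputs are linearly independent, so before $\tau$ the student fits at most $d-1$ samples. Our main result is that the flow asymptotically uses all of this capacity.

**Theorem 2.** *Let $\alpha>0$ and $\lambda\in(0,1)$. There is a deterministic $t_*=t_*(\lambda,\ell)\in(0,\infty)$ with the following properties.*

1. *$\tau\to t_*$ in probability.*
2. *For every $t<t_*$ and $\beta>0$ there is $\epsilon_0>0$ such that w.h.p. $\mathcal A^{\epsilon_0}_{\rm gen}\le\beta$ and $\mathcal A^{\epsilon_0}_{\rm tr}\le\lambda+\beta$ throughout $[0,t]$.*
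3. *For every $\beta>0$ there is $t_0<t_*$ such that, for each $t\in(t_0,t_*)$, w.h.p.*

$$
\mathcal A^0_{\rm tr}(t)\ge\lambda-\beta .
$$

In the limit, the pair of exact-match accuracies thus jumps at $t_*$ from $(\lambda,0)$ to $(1,1)$. This holds, for instance, for the MSE plus an arbitrarily small multiple of the absolute error. The proof is in Appendix C.

#### 3.2.2 Grokking time

Fix a level $a\in(0,1)$. Let $t_{\rm tr}$ and $t_{\rm gen}$ be the first times at which the respective accuracies are at least $a$, and put $\Delta t_{\rm grok}=t_{\rm gen}-t_{\rm tr}$. Both times are at most $\tau$, for every tolerance.

**Corollary 3.** *Let $\alpha>0$.*

- *If $\lambda>a$, there are $0<t_1<t_2<t_*$ and $\epsilon_0>0$ such that w.h.p. $t_{\rm tr}\le t_1<t_2\le t_{\rm gen}$ for all $\epsilon\in[0,\epsilon_0]$.*
- *If $\lambda<a$, then for every $\beta>0$ there is $\epsilon_0>0$ such that w.h.p. $|\Delta t_{\rm grok}|\le\beta$ for all $\epsilon\in[0,\epsilon_0]$.*

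*Proof.* Both accuracies are nondecreasing in $\epsilon$. If $\lambda>a$, choose $t_1$ by part 3 of Theorem 2, and apply part 2 at any $t_2\in(t_1,t_*)$. If $\lambda<a$, part 2 places both times in $[t,\tau]$ for any prescribed $t<t_*$ and all small $\epsilon$. Part 1 concludes the proof. ∎

#### 3.2.3 Interpretation and intuition

A kink acts like static friction. A sample with zero residual can exert any force in $[-\alpha,\alpha]$, so it can remain exactly fitted while the weights move. The distribution of training residuals then has an atom at zero. The distribution of test residuals is Gaussian and has none. The two distributions therefore differ in shape, and no rescaling of the tolerance identifies them. The distance $\|D\|$ itself remains continuous and reaches zero at a nonzero speed.

The atom grows to mass $\lambda$ for the following reason. Suppose that, during some time window, the samples whose residuals come near zero number substantially fewer than $d$. They leave many directions unconstrained. Every other sample pushes with a force of fixed sign and size at least $\alpha$. We show that the resulting displacement in the free directions cannot be cancelled by the earlier history of the flow. Hence $\|D\|$ at the end of the window is at least proportional to its length (Proposition 9). This is impossible for a window ending very close to $t_*$.

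It remains to pass from samples that come near zero at *some* time in the window to samples that are *simultaneously and exactly* fitted. Simultaneity follows because the direction of $D$ moves slowly near $t_*$ (Lemma 10). Exactness follows by counting equations: in a nearly stationary state, few samples can have both a tiny residual and a force of maximal size (Lemma 7).

### 3.3 The effect of $\lambda$

Close to $\lambda=1$, the student memorizes almost the whole training set long before it generalizes.

**Theorem 4.** *Let $\alpha>0$.*

1. *For every $\beta>0$ there is $t_\beta<\infty$, depending only on $\beta,\alpha,L$, such that for each $\lambda\in(0,1)$, w.h.p. $\mathcal A^0_{\rm tr}(t)\ge\lambda-\beta$ for all $t\ge t_\beta$.*
2. *Put $\delta=1-\lambda$. As $\delta\downarrow0$ with $\ell$ fixed,*

$$
(1-o(1))\sqrt{\frac{\log(1/\delta)}{\delta}}\;\le\;\alpha t_*\;\le\;(\pi\sqrt2+o(1))\sqrt{\frac{\log(1/\delta)}{\delta}} .
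$$

The proof is in Appendix D. At zero tolerance and any fixed level $a<1$, the ratio $t_{\rm gen}/t_{\rm tr}$ thus diverges as $\lambda\uparrow1$, and $\Delta t_{\rm grok}$ has order $\delta^{-1/2}\sqrt{\log(1/\delta)}$. For comparison, the small-tolerance delay of [2] has order $\delta^{-2}\log(1/\delta)$.

## 4 Generalization to several outputs

Fix $d_{\rm out}$, and let $D_0\in\mathbb R^{d\times d_{\rm out}}$ have independent $\mathcal N(0,1/d)$ entries. Sum the loss over the outputs, and call a prediction exact when all its outputs are exact. Each column follows the flow of Section 3, with the same inputs. The exact-match test accuracy therefore still jumps at a time tending to $t_*$.

Although they share their inputs, different outputs memorize asymptotically independent sets of samples.

**Theorem 5.** *Let $\alpha>0$. For every $\beta>0$ there is $t_0<t_*$ such that, for each $t\in(t_0,t_*)$, w.h.p.*

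$$
|\mathcal A^0_{\rm tr}(t)-\lambda^{d_{\rm out}}|\le\beta .
$$

The proof is in Appendix E.

## 5 Discussion

Within the class considered here, the behaviour of the loss at a single point decides whether a linear student memorizes. Smooth losses give accuracy curves that depend on the tolerance, as in [2]. A kink gives a stage of exact memorization, and the student fills its capacity before it reaches the teacher.

We have not obtained a closed form for $t_*$, its leading constant as $\lambda\uparrow1$, or a rate in part 3 of Theorem 2. The critical exponents observed in [10] suggest that this rate may be nontrivial. Exact matching also relies on continuous time and noiseless labels. It would be useful to know how finite steps and label noise round off the transition.

## Appendix A. Basic estimates

### A.1 The flow

We have $\|D_0\|\to1$ in probability. We work on the event $\{\|X\|\le3\sqrt N,\ \|D_0\|\le2\}$, which holds w.h.p. Scalar functions act entrywise on vectors, and $P_u=I-uu^\top$.

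We use the following facts on convex gradient flows [16, Theorems 3.1 and 3.2]. The right derivative of $D$ is $-v(t)$, where $v(t)$ is the element of least norm in $\partial F(D(t))$. The norm $\|v(t)\|$ is nonincreasing, and $F(D(t))$ has right derivative $-\|v(t)\|^2$. Since $0$ minimizes $F$, also $\|v(t)\|\le\|D_0\|/t$.

For our loss,

$$
v=\frac1NX^\top\big(\alpha s+\varphi'(r)\big),\qquad s\in[-1,1]^N,\quad s_i=\operatorname{sign}r_i\ \text{ if }r_i\ne0. \tag{1}
$$

In particular, $|s_i|<1$ implies $r_i=0$. The inequalities $\varphi(r)\le r\varphi'(r)\le Lr^2$ and $\varphi'(r)^2\le Lr\varphi'(r)$ give

$$
F(D)\le\langle v,D\rangle\le F(D)+9L\|D\|^2,\qquad \|\varphi'(r)\|^2\le LN\langle v,D\rangle. \tag{2}
$$

Thus $\|D(t)\|$ is nonincreasing. On the ball of radius $2$, every subgradient of $F$ has norm at most $V=3\alpha+18L$. Before $\tau$ we write $u(t)=D(t)/\|D(t)\|$ and $u_0=u(0)$.

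### A.2 A lower bound on the absolute error

We use Gordon's inequality in the form of [15, Theorem 3(i)]. Let the matrix $Q$ and the vectors $g,g'$ have independent standard Gaussian entries. If $w,s$ range over compact sets and $\Psi$ is continuous, then for every real $b$,

$$
\Pr\Big[\min_w\max_s\{s^\top Qw+\Psi(w,s)\}<b\Big]
\le2\Pr\Big[\min_w\max_s\{\|w\|\,g\cdot s+\|s\|\,g'\cdot w+\Psi(w,s)\}\le b\Big]. \tag{3}
$$

**Lemma 6.** *Fix $M>0$, and let $p=\Pr(|\mathcal N(0,1)|>M)$ and $\delta=1-\lambda$. W.h.p., uniformly over unit vectors $u$,*

$$
\frac{\|Xu\|_1}N\ge\frac{\delta-p+\lambda\langle u,u_0\rangle^2}{2M}-o(1).
$$

*Proof.* By symmetry, write $u=\sqrt{1-\|w\|^2}\,u_0+w$ with $w\perp u_0$ and $\|w\|\le1$. We have $\|Xu\|_1=\max_{s\in[-1,1]^N}s^\top Xu$. Condition on $u_0$ and $g_0=Xu_0$, and apply (3) to the restriction of $X$ to $u_0^\perp$. The function $\Psi$ consists of the term involving $g_0$, minus $N$ times the claimed bound. It then suffices to prove that bound for

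$$
\frac1N\max_{s\in[-1,1]^N}\{s\cdot\xi+\|s\|\,g'\cdot w\},\qquad \xi=\sqrt{1-\|w\|^2}\,g_0+\|w\|g .
$$

Let $s_i$ be $\xi_i/M$ clipped to $[-1,1]$. Gaussian integration by parts and the law of large numbers give $s\cdot\xi/N\to(1-p)/M$. The convergence is uniform, since w.h.p. the average has a bounded Lipschitz constant in the angle $\arcsin\|w\|$. Also $\|s\|^2\le s\cdot\xi/M$ and $\|g'\|^2/N\to\lambda$. Up to $o(1)$, the expression is therefore at least

$$
\frac{1-p-\sqrt{(1-p)\lambda\|w\|^2}}M\ge\frac{1-p-\lambda\|w\|^2}{2M},
$$

which is the claimed bound. ∎

### A.3 Small residuals and zero residuals

**Lemma 7.** *For every $\beta\in(0,1)$ there is $\eta\in(0,1)$, depending only on $\beta$, such that w.h.p. the following hold for all unit vectors $u$ and all $s\in[-1,1]^N$.*

*(a) $\#\{i:|x_i\cdot u|\le\eta\}\le d+\beta N$.*

*(b) If $\|P_uX^\top s\|\le\eta N$, then $\#\{i:|x_i\cdot u|\le\eta\}\le\#\{i:|s_i|<1\}+\beta N$.*

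*Proof.* For a standard Gaussian $g\in\mathbb R^m$ with $m\le N$, and any $y>0$,

$$
\Pr(\|g\|\le y\sqrt N)\le e^{N/2}\,\mathbb Ee^{-\|g\|^2/(2y^2)}\le e^{N/2}y^m. \tag{4}
$$

Let $A=\{i:|x_i\cdot u|\le\eta\}$ and $a=|A|$. Approximate $u$ by a point $u'$ of an $\eta$-net of the sphere with at most $(3/\eta)^d$ points. Then $\|X_Au'\|\le4\eta\sqrt N$, where $X_A$ consists of the rows in $A$. By (4) and a union bound over $A$ and $u'$, a violation of (a) has probability at most $(C\eta^\beta)^N$, with $C$ an absolute constant.

Suppose that (b) is violated, and let $b=\#\{i:|s_i|<1\}$, so that $a>b+\beta N$. Round these $b$ coordinates, each by at most $\eta$, to a grid with at most $3/\eta$ points. The resulting vector $s'$ keeps more than $\beta N$ coordinates equal to $\pm1$, so $\|s'\|^2\ge\beta N$. Since $\|s-s'\|\le\eta\sqrt N$ and $\|P_u-P_{u'}\|\le2\eta$,

$$
\|X_Au'\|\le4\eta\sqrt N,\qquad \|P_{u'}X^\top s'\|\le10\eta N .
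$$

For fixed $A,u',s'$ these two events are independent, because $Xu'$ and $XP_{u'}$ are independent. By (4), their intersection has probability at most $e^N(4\eta)^a(10\eta/\sqrt\beta)^{d-1}$.

There are at most $2^N$ sets $A$, and at most $3^N$ ways to label the coordinates of $s$ as $1$, $-1$ or interior. For each choice there are at most $(3/\eta)^{d+b}$ pairs $(u',s')$. The total power of $\eta$ is $a-b-1\ge\beta N-1$. A violation of (b) therefore has probability at most $\eta^{-1}(C\beta^{-1/2}\eta^\beta)^N$. Both bounds tend to zero if $\eta$ is small enough. ∎

## Appendix B. Derivation of the window inequality

### B.1 Reduction to smooth gradient descent

Let $\ell_n$ be the convolution of $\ell$ with a smooth even probability density supported in $[-1/n,1/n]$. Let $F_n$ be the corresponding training loss, and put $\psi=\ell_n'$. Then

$$
0\le\ell_n-\ell\le\frac\alpha n+\frac L{2n^2}.
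$$

The function $\psi$ is odd and nondecreasing, has bounded first and second derivatives, and satisfies $|\psi(r)|\le\alpha+L|r|$. Moreover,

$$
\psi(r)\ge\alpha\quad\text{and}\quad\psi'(r)\le L\qquad\text{for }r>1/n. \tag{5}
$$

Choose a step $h\le1/n$ with $9h\sup\psi'\le1$, and define $D_{k+1}=D_k-h\nabla F_n(D_k)$. This map is nonexpansive and fixes $0$. Hence $\|D_k\|\le2$ and $\|\nabla F_n(D_k)\|\le V$.

Let $\tilde D(t)$ interpolate the points $\tilde D(kh)=D_k$ linearly. For almost every $t\in[kh,(k+1)h]$, convexity gives

$$
\begin{aligned}
\frac12\frac d{dt}\|D-\tilde D\|^2
&=\langle v,\tilde D-D\rangle+\langle\nabla F_n(D_k),D-\tilde D\rangle\\
&\le F(\tilde D)-F(D)+F_n(D)-F_n(D_k)+V^2h\\
&\le F_n(D)-F(D)+2V^2h .
\end{aligned}
$$

On each bounded time interval, therefore,

$$
\|D(t)-\tilde D(t)\|\le Cn^{-1/2}, \tag{6}
$$

with $C$ independent of $d,N,n$.

### B.2 The mean-field equations

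Fix $n$ and a number of steps $K$. Vectors and matrices in this subsection are indexed by $0,\dots,K$. Let $J$ be the shift matrix, with $J_{k+1,k}=1$ and all other entries zero. Define deterministic lower triangular matrices $\Gamma,B,R$ and random vectors $\zeta,\theta,z$ by

$$
B=I-J+hJ\Gamma,\qquad R=B^{-1},\qquad\theta=R\zeta,
$$

$$
z=\theta-h\lambda RJ\psi(z),\qquad\Gamma=\mathbb E\,\frac{\partial\psi(z)}{\partial\theta}. \tag{7}
$$

Here $\zeta$ is centred Gaussian, $\zeta_0$ has variance one and is independent of the other coordinates, and

$$
\mathbb E\,\zeta_{j+1}\zeta_{k+1}=h^2\lambda\,\mathbb E\,\psi(z_j)\psi(z_k). \tag{8}
$$

These definitions are recursive in the time index.

The mean-field theorem [12, Corollary 3.3] (see also [11]) states that, for every pseudo-Lipschitz function $\Phi$, in probability,

$$
\frac1N\sum_i\Phi(x_i\cdot D_0,\dots,x_i\cdot D_K)\to\mathbb E\Phi(z),\qquad\|D_k\|^2\to\mathbb E\theta_k^2. \tag{9}
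$$

In the notation of [12], the design is $X/\sqrt d$, the weights are $\sqrt d\,D_k$, and the step is $h\lambda$. Replacing $hd/N$ by $h\lambda$ changes a fixed number of iterates $D_k$ by $o(1)$. The Gaussian field that drives the residuals in [12] has the covariance of $\theta$. Since our $\theta$ is itself Gaussian, we use it as that field.

By (6) and (9), each of $\|D(t)\|$, $F(D(t))$ and $\langle D_0,D(t)\rangle$ is w.h.p. within $Cn^{-1/2}$ of a constant depending on $n$. These constants must form Cauchy sequences. We obtain deterministic limits in probability,

$$
\|D(t)\|\to\rho(t),\qquad F(D(t))\to f(t),\qquad\langle D_0,D(t)\rangle\to m(t). \tag{10}
$$

All three quantities are Lipschitz in $t$, uniformly in $N$. The convergence is therefore uniform on bounded intervals.

Put

$$
\Lambda=\operatorname{diag}\psi'(z),\qquad G=(B+h\lambda J\Lambda)^{-1},\qquad H=h\lambda GJ\Lambda .
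$$

Since $Bz+h\lambda J\psi(z)=\zeta$, we have

$$
\frac{\partial z}{\partial\zeta}=G,\qquad\frac{\partial z}{\partial\theta}=GB=I-H,\qquad\Gamma=\mathbb E[\Lambda(I-H)].
$$

**Lemma 8.**

*(a) For every value of $\zeta$, we have $0\le G\le R$ entrywise, and $H$ is nonnegative with row sums at most $1$.*

*(b) For $j\le k$, $\ R_{kj}=1-\lambda^{-1}\,\mathbb E\sum_{l=j}^{k-1}H_{kl}$. In particular, $0\le R_{kj}\le R_{k,j+1}\le\dots\le R_{kk}=1$.*

*(c) For all $j,k$, $\ \mathbb E\,\psi(z_j)\psi(z_k)\ge0$ and $\mathbb E\,\psi(z_j)z_k\ge0$.*

*Proof.* (a) The matrix $H$ is strictly lower triangular, so $\Gamma_{kk}=\mathbb E\psi'(z_k)$. Assume inductively that rows $0,\dots,k-1$ of $\Gamma$ have nonpositive off-diagonal entries and nonnegative sums. The assumption is empty for $k=0$.

Let $W=J(I-h\Gamma)$. Since $h(1+\lambda)\sup\psi'\le1$, we have $0\le W-h\lambda J\Lambda\le W$ in rows $0,\dots,k$. The finite expansions

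$$
R=\sum_{l\ge0}W^l,\qquad G=\sum_{l\ge0}(W-h\lambda J\Lambda)^l \tag{11}
$$

give $0\le G\le R$ in those rows. Hence $H\ge0$ there.

Write $\mathbf 1$ for the all-ones vector and $\mathbf e_j$ for the coordinate vectors. The vector $B\mathbf1=\mathbf e_0+hJ\Gamma\mathbf1$ is nonnegative in entries $0,\dots,k$. Thus $((I-H)\mathbf1)_k=(GB\mathbf1)_k\ge0$. Row $k$ of $\Gamma=\mathbb E[\Lambda(I-H)]$ now has the two assumed properties, which closes the induction.

(b) Multiplying $R-G=h\lambda RJ\Lambda G$ on the right by $B$ gives $H=h\lambda RJ\Lambda(I-H)$. Hence $\mathbb EH=h\lambda RJ\Gamma$, and $RB=I$ becomes

$$
R(I-J)=I-\lambda^{-1}\mathbb EH .
$$

Apply this to the indicator vector of $\{j,\dots,K\}$, which $I-J$ sends to $\mathbf e_j$.

(c) Pitt's theorem [13] states that coordinatewise nondecreasing, square-integrable functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. Suppose $(\zeta_0,\dots,\zeta_k)$ has nonnegative covariances, as it does for $k=0$. For $j\le k$, both $z_j$ and $\psi(z_j)$ are odd Lipschitz functions of this vector, so they have mean zero. They are nondecreasing by (a). This proves (c) for indices up to $k$. By (8), the vector $(\zeta_0,\dots,\zeta_{k+1})$ again has nonnegative covariances. ∎

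One consequence will be needed in Appendix D. By (9) and Lemma 8(c),

$$
\langle D_0-D_k,D_k\rangle=\frac hN\sum_{j<k}\psi(XD_j)\cdot XD_k\;\to\;h\sum_{j<k}\mathbb E\,\psi(z_j)z_k\ge0 .
$$

Letting $n\to\infty$ gives

$$
m(t)\ge\rho(t)^2. \tag{12}
$$

### B.3 The window inequality

**Proposition 9.** *Let $\alpha>0$, $0\le t<t'$, $\kappa>0$ and $0<p<\lambda$. Suppose that the probability of the event*

$$
\#\Big\{i:\min_{t\le\sigma\le t'}|r_i(\sigma)|\le\kappa\Big\}\le pN
$$

*does not tend to zero. Then*

$$
\rho(t')\ge\alpha\sqrt{\lambda(1-p)}\;(t'-t)\Big(1-\frac p\lambda-L(t'-t)\Big).
$$

*Proof.* Take $n$ large, with $1/n<\kappa/2$, and set $j=\lceil t/h\rceil$ and $k=K=\lfloor t'/h\rfloor$. Let $E$ be the closed set of paths whose coordinates $j,\dots,k-1$ are all at least $\kappa/2$, or all at most $-\kappa/2$.

We first bound $\Pr(z\in E)$ from below. Put $b_l=X(D(lh)-D_l)$. Then $b_0=0$ and $\|b_{l+1}-b_l\|\le Ch\sqrt N$, while $\|b_l\|\le C\sqrt{N/n}$ by (6). Telescoping the squares and applying Cauchy–Schwarz gives

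$$
\sum_i\max_{l\le k}b_{l,i}^2\le\sum_{l<k}\|b_{l+1}-b_l\|\,\|b_{l+1}+b_l\|\le CNn^{-1/2}.
$$

So for all but $C\kappa^{-2}n^{-1/2}N$ samples, the discrete and continuous residuals differ by at most $\kappa/2$ at all grid times. A continuous residual that avoids $[-\kappa,\kappa]$ keeps its sign. On the event in the statement, the fraction of discrete residual paths in $E$ is therefore at least $1-p_n$, where $p_n=p+C\kappa^{-2}n^{-1/2}$. Since $E$ is closed and the limit in (9) is deterministic,

$$
\Pr(z\in E)\ge1-p_n .
$$

Next we bound the response. Lemma 8 gives $G\le R\le1$ entrywise, so

$$
H_{kl}=h\lambda G_{k,l+1}\psi'(z_l)\le h\lambda\psi'(z_l).
$$

On $E$, (5) yields $\sum_{l=j}^{k-1}H_{kl}\le\lambda Lh(k-j)$. Off $E$, this sum is at most $1$. By Lemma 8(b),

$$
R_{kj}\ge1-\frac{p_n}\lambda-Lh(k-j).
$$

Finally, every term of $\mathbb E\theta_k^2=\sum_{a,b\le k}R_{ka}R_{kb}\,\mathbb E\zeta_a\zeta_b$ is nonnegative. Keep only the terms with $a,b>j$, and use Lemma 8(b), (8) and (5):

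$$
\mathbb E\theta_k^2\ge\lambda R_{kj}^2\,\mathbb E\Big(h\sum_{l=j}^{k-1}\psi(z_l)\Big)^2\ge\lambda R_{kj}^2\,(1-p_n)\,\alpha^2h^2(k-j)^2 .
$$

Take square roots and let $n\to\infty$. ∎

### B.4 Proof of Proposition 1

If $\alpha=0$, then $\psi'\le L$ everywhere. Keeping only the product of subdiagonal entries in (11) gives

$$
R_{k0}\ge G_{k0}\ge c_k:=(1-h(1+\lambda)L)^k .
$$

The variable $\zeta_0$ is standard normal and independent of the other coordinates. Hence $\mathbb E\theta_k^2\ge c_k^2$, and $z_k$ has a density bounded by $1/(\sqrt{2\pi}\,c_k)$. For $k=\lfloor t/h\rfloor$ we have $c_k\to e^{-(1+\lambda)Lt}$ as $n\to\infty$.

The first bound gives $\rho(t)\ge e^{-(1+\lambda)Lt}$. Together with $\operatorname{Erf}(y)\le2y/\sqrt\pi$, this proves the estimate on $\mathcal A_{\rm gen}^\epsilon$. For $\mathcal A_{\rm tr}^\epsilon$, apply (6), (9) and the density bound to Lipschitz functions decreasing to the indicator of $[-\sqrt\epsilon,\sqrt\epsilon]$. ∎

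## Appendix C. Derivation of the memorized fraction

This appendix proves Theorem 2. Throughout, $\alpha>0$.

### C.1 The transition time and the upper bounds

Apply Lemma 6 with $p<\delta$. There is $c>0$ such that w.h.p. $F(D)\ge c\|D\|$ for all $D$. By (2), the norm $\|D(t)\|$ decreases at a rate between $c$ and $V$ until it vanishes. Since $\rho(0)=1$, the first zero $t_*$ of $\rho$ lies in $(0,\infty)$, and

$$
c(t_*-t)\le\rho(t)\le V(t_*-t)\qquad(0\le t\le t_*). \tag{13}
$$

For $t<t_*$ we have $\tau>t$ w.h.p. Also $\tau\le t_*+\|D(t_*)\|/c$, and the last term tends to zero in probability. This proves part 1.

For $t<t_*$, w.h.p. $\|D\|\ge\rho(t)/2$ on $[0,t]$. Let $\eta$ be given by Lemma 7 for $\beta/2$. If $\sqrt{\epsilon_0}\le\eta\rho(t)/2$, Lemma 7(a) gives $\mathcal A_{\rm tr}^{\epsilon_0}\le d/N+\beta/2$ on $[0,t]$. Decreasing $\epsilon_0$ further gives $\mathcal A_{\rm gen}^{\epsilon_0}\le\beta$. This proves part 2.

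### C.2 The velocity becomes radial

**Lemma 10.** *For every $\omega>0$ there is $t_0<t_*$ such that, whenever $t_0<t<t'<t_*$, w.h.p.*

$$
\sup_{t\le\sigma\le t'}\|P_{u(\sigma)}v(\sigma)\|\le\omega .
$$

*Proof.* Since $\|v\|$ is nonincreasing, $F(D(t))$ is convex in $t$, and so is $f$. Also $f(t_*)=0$ and $f(t)\ge c\rho(t)\ge c^2(t_*-t)$. Hence there is $w\ge c$ such that, as $t\uparrow t_*$,

$$
f(t)=(w^2+o(1))(t_*-t).
$$

Integrating $\frac d{dt}\|D\|^2=-2\langle v,D\rangle$, and using (2), (10) and (13), gives

$$
\rho(t)^2\le2\int_t^{t_*}(f+9L\rho^2)\,d\sigma=(w^2+o(1))(t_*-t)^2 .
$$

Therefore $f(t)/\rho(t)\ge w-o(1)$. By (2), the radial component $\langle v,u\rangle$ is at least $F(D)/\|D\|$, which converges to $f/\rho$ uniformly on $[t,t']$.

On the other hand, for $\sigma\ge t>t_*/2$, monotonicity of $\|v\|$ gives

$$
\|v(\sigma)\|^2\le\frac{F(D(2t-t_*))-F(D(t))}{t_*-t}.
$$

The limit of the right side as $N\to\infty$ is $w^2+o(1)$ as $t\uparrow t_*$. The lemma follows from $\|P_uv\|^2=\|v\|^2-\langle v,u\rangle^2$. ∎

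### C.3 The lower bound on training accuracy

Fix $\beta\in(0,\lambda/3)$, and take $\eta$ from Lemma 7. Choose $\gamma\in(0,1/2)$, and then $\omega>0$, such that

$$
V\gamma<\tfrac14\alpha\beta\sqrt{\lambda(1-\lambda)},\qquad
\omega\le\frac{\alpha\eta}2,\qquad
\Big(\frac{12\omega}{c\gamma\eta}\Big)^2\le\beta. \tag{14}
$$

Let $t<t_*$ be any time close enough to $t_*$ that Lemma 10 applies with this $\omega$, that $L(t_*-t)\le\beta/2$, and that $9L\rho(t)<\alpha\eta/2$. Set

$$
t'=t_*-\gamma(t_*-t),\qquad\kappa=\eta\rho(t')/4 .
$$

The estimates in the next two steps hold w.h.p.

*Step 1: few small residuals at time $t$ are nonzero.* By (1),

$$
\frac{\|P_{u(t)}X^\top s(t)\|}N\le\frac{\omega+9L\|D(t)\|}\alpha\le\eta .
$$

Lemma 7(b) then gives

$$
\#\{i:|x_i\cdot u(t)|\le\eta\}\le N\mathcal A^0_{\rm tr}(t)+\beta N. \tag{15}
$$

*Step 2: few other samples come near zero before $t'$.* On $[t,t']$ we have $\|D\|\ge\rho(t')/2\ge c\gamma(t_*-t)/2$. Since $\dot u=-P_uv/\|D\|$, the path of $u$ on this interval has length at most $2\omega/(c\gamma)$.

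Put $b_i=\int_t^{t'}|x_i\cdot\dot u|\,d\sigma$. Minkowski's inequality gives $\|b\|\le6\omega\sqrt N/(c\gamma)$. By (14), at most $\beta N$ indices have $b_i>\eta/2$.

If $|r_i(\sigma)|\le\kappa$ for some $\sigma\in[t,t']$, then $|x_i\cdot u(\sigma)|\le\eta/2$. So either $b_i>\eta/2$, or $i$ is counted in (15). Hence

$$
\#\Big\{i:\min_{[t,t']}|r_i|\le\kappa\Big\}\le N\mathcal A^0_{\rm tr}(t)+2\beta N .
$$

*Step 3: conclusion.* Suppose that $\Pr(\mathcal A^0_{\rm tr}(t)\le\lambda-3\beta)$ does not tend to zero. Then Proposition 9 applies with $p=\lambda-\beta$. We have $t'-t\ge(t_*-t)/2$ and $1-p/\lambda-L(t'-t)\ge\beta/2$. Together with (13), this gives

$$
V\gamma(t_*-t)\ge\rho(t')\ge\tfrac14\alpha\beta\sqrt{\lambda(1-\lambda)}\,(t_*-t),
$$

contradicting (14). Thus w.h.p. $\mathcal A^0_{\rm tr}(t)>\lambda-3\beta$. Since $\beta$ was arbitrary, part 3 follows. ∎

## Appendix D. Derivation of the time scales near $\lambda=1$

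This appendix proves Theorem 4.

### D.1 The training time

Since $\|v(t)\|\le2/t$, we have $\langle v,D\rangle\le4/t$. By (1) and (2),

$$
\frac{\|X^\top s(t)\|}N\le\frac1\alpha\Big(\frac2t+6\sqrt{\frac Lt}\Big).
$$

Take $\eta$ from Lemma 7 for $\beta/2$. Choose $t_\beta$ so that the right side is at most $\eta$ for all $t\ge t_\beta$. This choice does not involve $\lambda$.

Apply Lemma 7(b) to $s(t)$ and to a unit vector orthogonal to $x_1,\dots,x_{d-1}$. It gives

$$
d-1\le N\mathcal A^0_{\rm tr}(t)+\beta N/2,
$$

which proves part 1.

### D.2 The upper bound on $t_*$

By (10) and (12), $\langle u(t),u_0\rangle\to m(t)/\rho(t)\ge\rho(t)$, uniformly on compact subsets of $[0,t_*)$. Also $\frac d{dt}\|D\|\le-\alpha\|Xu\|_1/N$. Apply Lemma 6 with $p<\delta$, integrate over an arbitrary compact subinterval, and let $N\to\infty$. For almost every $t<t_*$ we obtain

$$
\dot\rho\le-\frac\alpha{2M}(\delta-p+\lambda\rho^2).
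$$

Hence

$$
\alpha t_*\le2M\int_0^\infty\frac{dy}{\delta-p+\lambda y^2}=\frac{\pi M}{\sqrt{\lambda(\delta-p)}} .
$$

Choose $p=\delta/\log(1/\delta)$. Then $M=(1+o(1))\sqrt{2\log(1/\delta)}$ as $\delta\downarrow0$, and the upper bound follows.

### D.3 The lower bound on $t_*$

Integrating (1) from $0$ to $\tau$ gives

$$
D_0=\frac1NX^\top y,\qquad y=y_1+y_2,\qquad\|y_1\|_\infty\le\alpha\tau,\qquad y_2=\int_0^\tau\varphi'(r)\,dt .
$$

By Cauchy–Schwarz and (2),

$$
\|y_2\|^2\le\tau LN\int_0^\tau\langle v,D\rangle\,dt=\tfrac12\tau LN\|D_0\|^2 .
$$

Let $p=\Pr(|\mathcal N(0,1)|>M)$, where $M>\sqrt{\delta/p}$ will be chosen below. Put

$$
\mathcal S=\{s\in\mathbb R^N:\|s\|_1\le1,\ \|s\|^2\le2/(pN)\}.
$$

The bounds on $y_1$ and $y_2$ give

$$
\max_{s\in\mathcal S}s\cdot y\le\alpha\tau+\|D_0\|\sqrt{L\tau/p}. \tag{16}
$$

We now bound the same maximum from below, by a variant of Gluskin's estimate for Gaussian polytopes [17]. The vector $y$ lies in the kernel of $P_{u_0}X^\top$. This kernel is a uniformly distributed subspace of dimension $k=N-d+1$, independent of $g_0=Xu_0$. On an enlarged probability space, it is the range of a standard Gaussian $N\times k$ matrix $Q$ independent of $g_0$. Write $y=Qw$. Then

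$$
N\|D_0\|=g_0\cdot y\le\|Q^\top g_0\|\,\|w\|,\qquad\frac{\|Q^\top g_0\|}N\to\sqrt\delta .
$$

Thus w.h.p. $\|w\|\ge\delta^{-1/2}-o(1)$.

Apply (3) to the unit sphere of $\mathbb R^k$ and to $\mathcal S$, with $\Psi=0$. In the comparison problem choose

$$
s_i=\frac{\operatorname{sign}(g_i)\,\mathbf1\{|g_i|>M\}}{n_M},\qquad n_M=\#\{i:|g_i|>M\}=(p+o(1))N .
$$

W.h.p. this vector lies in $\mathcal S$, and it satisfies $g\cdot s\ge M$ and $\|s\|\,\|g'\|\to\sqrt{\delta/p}$. So w.h.p., simultaneously for all $w\in\mathbb R^k$,

$$
\max_{s\in\mathcal S}s^\top Qw\ge\big(M-\sqrt{\delta/p}-o(1)\big)\|w\| .
$$

Combining this with (16) and letting $N\to\infty$ gives

$$
\frac{M-\sqrt{\delta/p}}{\sqrt\delta}\le\alpha t_*+\sqrt{\frac{Lt_*}p}.
$$

Choose $p=\sqrt\delta$, so that $M=(1+o(1))\sqrt{\log(1/\delta)}$ and $\sqrt{\delta/p}\to0$. By Appendix D.2, the last term is $O(\delta^{-1/2}\log^{1/4}(1/\delta))$, which is negligible compared with the left side. This proves the lower bound in part 2. ∎

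## Appendix E. Derivation for $d_{\rm out}>1$

Write $q=d_{\rm out}$, and let $r_i^1,\dots,r_i^q$ be the residuals of sample $i$. Corollary 3.3 of [12] covers any fixed number of columns. The variables in (7) become $q$-vectors, and the entries of $\Gamma$, $R$ and the covariance (8) become $q\times q$ blocks.

All these blocks are multiples of the identity, by induction on time. Suppose this holds for the blocks that define the process up to a given step. Then its $q$ coordinates are independent copies of the scalar process up to that step. Derivatives across different outputs vanish. Covariances across different outputs also vanish, because $\psi(z_k)$ has mean zero. So the next blocks are multiples of the identity too.

Using (6) for each column, we conclude that for every bounded Lipschitz function $\chi$ and every fixed $t$, in probability,

$$
\frac1N\sum_i\prod_{a=1}^q\chi(r_i^a(t))-\prod_{a=1}^q\Big(\frac1N\sum_i\chi(r_i^a(t))\Big)\to0. \tag{17}
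$$

Given $\beta>0$, take $t$ as in part 3 of Theorem 2, and then $\epsilon_0$ as in part 2. Put $\chi(r)=\max\{0,\,1-|r|/\sqrt{\epsilon_0}\}$. W.h.p., for each output, the average of $\chi(r_i^a)$ lies in $[\lambda-\beta,\lambda+\beta]$, and $\chi(r_i^a)$ differs from $\mathbf1\{r_i^a=0\}$ for at most $2\beta N$ indices.

The first term of (17) is therefore within $2q\beta$ of $\mathcal A^0_{\rm tr}(t)$, and the second is within $q\beta$ of $\lambda^q$. Since $\beta$ was arbitrary, Theorem 5 follows. ∎
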